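# Convergence of Federated Learning with Flexible Weight Quantization: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with flexible weight quantization (FWQ) lets each mobile device train at its own precision. Chen et al. base their energy optimization for this scheme on a nonconvex convergence theorem, which they derive from four lemmas. In this paper, we replace that derivation by two direct estimates. The theorem as printed is false, so we also repair it. Under the rounding-variance bound used in the original proof, we obtain the printed inequality, with smaller constants, once the number of iterations exceeds an explicit threshold. We verify this variance bound for fine grids and for grids centered at the broadcast model. For the unmodified algorithm on fixed grids, we prove the claimed rate without it, with an error floor set by the coarsest device. Two examples show that this floor is optimal within a factor of six and that the threshold cannot simply be omitted.

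## 1 Introduction

In FL [2], mobile devices take several stochastic gradient descent (SGD) steps on their own data, and a server averages the resulting models. Storing the weights in few bits makes these steps cheaper but adds rounding noise. Chen, Li, Xue, Zhang, Pan and Fang [1] proposed FWQ, in which the bit-width varies across devices. Their main result, Theorem 1 of [1], bounds the average squared gradient by a vanishing term plus a quantization floor.

The analysis in [1] raises two issues. First, it is long: it solves a recursive inequality for the client drift, treats synchronization steps separately, and then absorbs the resulting gradient terms. Second, some of its steps are invalid. Its Lemma 1 requires the current model to lie on the quantization grid, which can fail after averaging. Its Lemma 2 replaces local gradients by the global gradient, which fails for heterogeneous data. Each gap leads to a counterexample, so the printed statement cannot be proved verbatim.

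We therefore give a short proof of a corrected statement. We make three contributions.

- We prove a convergence bound for any unbiased rounding (Theorem 1). The proof uses no lemma, no drift recursion and no separate treatment of synchronization.
- We deduce the inequality of [1] under explicit conditions, and its asymptotic form for the unmodified algorithm (Theorem 2). The rounding estimates are proved here in full.
- We show that the printed theorem fails even for three identical devices with exact gradients, and that our floor has the right order (Propositions 1 and 2).

Section 2 reviews earlier analyses. Section 3 gives the model and the theorems, Section 4 examines their tightness, and Section 5 concludes. The proofs are in the appendices. All references to [1] are to its arXiv version.

## 2 Related Work

### 2.1 Convergence of local SGD

Stich [3] analyzed local SGD through the average of the local models. Yu et al. [4] gave the nonconvex version under bounded second moments. Theirs is the shortest closely related proof we know, although it has no quantization. Our Theorem 1 follows its outline, and we claim no novelty for that outline. We shorten the drift estimate using the standard fact that the mean minimizes the mean squared distance, which also appears in [1], [3]. We also complete the square differently, which leaves room to absorb the drift caused by rounding. Lower bounds due to heterogeneous data are well known [5], [6], and Proposition 2 is an elementary example of that kind.

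### 2.2 Training with stochastic rounding

Gupta et al. [7] trained deep networks with stochastic rounding. For one machine, Li et al. [8] proved the variance bound quoted in [1], and showed that shrinking the learning rate does not remove the rounding error. Lemma 1(a) is essentially their bound. Centering the grid at a high-precision model is borrowed from the bit centering of De Sa et al. [9].

In FL, Chen et al. [10] extended the scheme of [1] to quantized gradients, and Kim et al. [11] analyzed a scheme whose weight updates stay in full precision. Wang et al. [12] obtained a floor proportional to the largest grid spacing, for convex losses and quantization-aware local training. We do not know of an earlier version of Lemma 1(b), which handles repeated averaging and rounding across different grids. Its potential function is suggested by the heterozygosity of the Wright–Fisher model [13].

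## 3 FL with Flexible Weight Quantization

### 3.1 Preliminary of Stochastic Rounding

For $\delta>0$, the map $Q_\delta$ rounds each coordinate of $x\in\mathbb R^d$ independently to one of its two neighbors in $\delta\mathbb Z$, so that $\mathbb E Q_\delta(x)=x$. With $\ell_n=\delta\lfloor x_n/\delta\rfloor$, its variance is

$$
\phi_\delta(x):=\mathbb E\|Q_\delta(x)-x\|^2=\sum_{n=1}^d (x_n-\ell_n)(\ell_n+\delta-x_n). \tag{1}
$$

All norms are Euclidean. Device $i$ uses $q_i$ bits and spacing $\delta_i=s/(2^{q_i}-1)$. The analysis in [1] treats $\delta_i$ as a constant and the rounding as unbiased. Accordingly, we fix the scale $s$ and assume no overflow.

### 3.2 The FWQ iteration

There are $N$ devices, with losses $F_i$ and weights $\pi_i>0$ that sum to one. The objective $F=\sum_i\pi_iF_i$ has minimum $F^\star$. All devices start at $\bar w^0$. At step $r$, device $i$ computes a gradient $g_i^r$ on a mini-batch of size $M$, and we set

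$$
u_i^r=w_i^r-\eta g_i^r,\qquad v_i^{r+1}=Q_{\delta_i}(u_i^r),\qquad \bar w^{r+1}=\sum_i\pi_i v_i^{r+1}. \tag{2}
$$

If $H$ divides $r+1$, the server broadcasts the average and $w_i^{r+1}=\bar w^{r+1}$. Otherwise $w_i^{r+1}=v_i^{r+1}$. Every rounding uses fresh independent randomness. This is the iteration analyzed in Appendix A of [1], and we call it FWQ with *fixed grids*.

We also consider one variant. A device *recenters* if it uses $v_i^{r+1}=\bar w^t+Q_{\delta_i}(u_i^r-\bar w^t)$, where $\bar w^t$ is the latest broadcast model.

In both cases, the rounding error is $e_i^r=v_i^{r+1}-u_i^r$.

### 3.3 Convergence Analysis

We use the assumptions of [1].

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** Given the past, the $g_i^r$ are independent across devices and have means $\nabla F_i(w_i^r)$. Moreover, $\mathbb E\|g_i^r-\nabla F_i(w_i^r)\|^2\le\tau_i^2/M$ and $\mathbb E\|g_i^r\|^2\le G^2$.

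Here $L,G>0$. Write $\Gamma=\mathbb EF(\bar w^0)-F^\star$, $\tau=\sum_i\pi_i^2\tau_i^2$, $\pi_{\min}=\min_i\pi_i$, and

$$
\mathcal G_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(\bar w^r)\|^2,\qquad
\sigma_i^2=\frac1R\sum_{r=0}^{R-1}\mathbb E\|e_i^r\|^2 .
$$

For $\eta=\sqrt{M/R}$, Theorem 1 of [1] asserts that

$$
\mathcal G_R\le\frac{4\Gamma}{\sqrt{MR}}+\frac{6HL\tau}{\sqrt{MR}}+\sqrt d\,LG\sum_i\pi_i^2\delta_i, \tag{3}
$$

and hence that

$$
\mathcal G_R\le \mathcal O\Big(\frac{H+1}{\sqrt{MR}}\Big)+\mathcal O\Big(\sqrt d\sum_i\pi_i^2\delta_i\Big). \tag{4}
$$

Its proof applies the bound of [8] at every step, which would give

$$
\sigma_i^2\le\eta\sqrt d\,G\,\delta_i\qquad\text{for all } i. \tag{5}
$$

Our first result does not need (5).

**Theorem 1.** *Under Assumptions 1–2, if $0<\eta L\le 1/2$, then for all $R,H\ge1$,*

$$
\mathcal G_R\le\frac{3\Gamma}{2\eta R}+\frac{3\eta L\tau}{4M}+3\eta^2L^2(H-1)^2G^2
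+\frac L\eta\sum_i\Big(\frac34\pi_i^2+3\eta L(H-1)\pi_i\Big)\sigma_i^2. \tag{6}
$$

*Proof.* See Appendix A. ∎

The proof uses only that the roundings are conditionally unbiased and independent across devices. It therefore also covers a data-dependent scale $s$. Bounding the $\sigma_i^2$ gives the corrected form of the theorem of [1].

**Theorem 2.** *Let Assumptions 1–2 hold, let $\eta=\sqrt{M/R}$, and let $R$ be large enough that*

$$
2\eta L\le1,\qquad 12\eta L(H-1)\le\pi_{\min},\qquad 2\eta ML^2(H-1)^2G^2\le\Gamma+HL\tau. \tag{7}
$$

*(a) If (5) holds, then (3) holds in the stronger form*

$$
\mathcal G_R\le\frac{3\Gamma}{\sqrt{MR}}+\frac{3HL\tau}{\sqrt{MR}}+\sqrt d\,LG\sum_i\pi_i^2\delta_i. \tag{8}
$$

*Condition (5) holds whenever each device either recenters or has $\sqrt d\,\delta_i\le4\eta G$.*

*(b) For fixed grids, let $\delta$ be a common positive integer multiple of $\delta_1,\dots,\delta_N$. Then, whether or not (5) holds,*

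$$
\mathcal G_R\le\frac{3\Gamma+3HL\tau+Ld\delta^2/4}{\sqrt{MR}}+3\sqrt d\,LG\,\delta. \tag{9}
$$

*Without the third condition in (7), both bounds hold with $3ML^2(H-1)^2G^2/R$ added.*

*Proof.* See Appendix B. ∎

The proof in [1] also needs $R$ to be large, since it assumes $3\eta^2L^2H^2<1$. Our threshold (7) is more demanding, but it does not depend on the bit-widths, and it is met for all large $R$ if $\Gamma+\tau>0$. If $\Gamma=\tau=0$, substitute (5) into (6). The resulting bound tends to three quarters of the floor in (3). Thus, under (5), inequality (3) holds for all large $R$ on every instance with positive spacings.

Part (b) applies to all bit-widths, with $\delta=s/(2^{\gcd(q_1,\dots,q_N)}-1)$. The bit-widths in [1] are powers of two, so the grids are nested and

$$
\delta=\max_i\delta_i\le\pi_{\min}^{-2}\sum_i\pi_i^2\delta_i .
$$

Hence (4) holds for the unmodified algorithm as $R\to\infty$, provided that its constants may depend on the weights. The next section shows that this dependence is necessary.

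## 4 Tightness Evaluation

### 4.1 Impact of the number of devices

For $N$ identical devices, the floor in (3) is $\sqrt d\,LG\delta/N$. On fixed grids, this gain from averaging does not persist in long runs.

**Proposition 1.** *Take any dimension, any weights, and fixed grids such that $\delta=\delta_1$ is an integer multiple of every $\delta_i$. There is an instance satisfying Assumptions 1–2, with identical losses, $H=L=1$ and $\tau=0$, such that for all $R$ and all $0<\eta\le1$,*

$$
\mathcal G_R\ge\frac{\pi_1^2}{\pi_1^2+2\eta}\cdot\frac12\sqrt d\,LG\,\delta. \tag{10}
$$

*Proof.* See Appendix C. ∎

As $R\to\infty$ with $\eta=\sqrt{M/R}$, the right side of (10) tends to $\frac12\sqrt d\,LG\delta$. So (3) fails for all large $R$ when there are $N\ge3$ identical devices. Likewise, (4) fails if its constants are independent of the weights. For nested grids, the floor in (9) is optimal within a factor of six.

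### 4.2 Impact of data heterogeneity

The second failure of (3) is unrelated to rounding.

**Proposition 2.** *There is an instance satisfying Assumptions 1–2, with $N=H=2$, $L=1$, $\Gamma=\tau=0$ and no rounding, such that $\mathcal G_R>0$ for all $R\ge3$ and $0<\eta\le1$. For $\eta=\sqrt{M/R}$ and $R\to\infty$, it has $\mathcal G_R=\Omega(M/R)$.*

*Proof.* See Appendix D. ∎

Here the right side of (3) is zero. For fixed $R$, the iterates converge uniformly to the unrounded ones as the $\delta_i$ tend to zero. The violation therefore persists on sufficiently fine grids, where (5) holds. Consequently, the third condition in (7) cannot be removed without adding a term of order $M/R$.

## 5 Conclusion

We have derived the convergence of FWQ from one descent estimate and one drift estimate. Beyond an explicit number of iterations, the inequality of [1] holds on fine or recentered grids. On fixed nested grids, the rate is unchanged, but the worst-case floor is determined by the coarsest device. Bit allocation based on $\sum_i\pi_i^2\delta_i$ is therefore supported in the first setting, while long runs in the second require control of $\max_i\delta_i$.

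## Appendix A: Proof of Theorem 1

Fix $r$, and put $a=\nabla F(\bar w^r)$ and $b=\sum_i\pi_i\nabla F_i(w_i^r)$. A broadcast does not move the average, so at every step

$$
\bar w^{r+1}-\bar w^r=-\eta b+\sum_i\pi_i\Big(e_i^r-\eta\big[g_i^r-\nabla F_i(w_i^r)\big]\Big).
$$

Given the past, the $2N$ noise vectors on the right are centered and pairwise uncorrelated. Smoothness and $\eta L\le1/2$ therefore give

$$
\eta\,\mathbb E\Big[\langle a,b\rangle-\tfrac14\|b\|^2\Big]\le\mathbb EF(\bar w^r)-\mathbb EF(\bar w^{r+1})+\frac L2\Big(\frac{\eta^2\tau}M+\sum_i\pi_i^2\,\mathbb E\|e_i^r\|^2\Big). \tag{11}
$$

The bracket on the left is at least $\frac23\|a\|^2-\|a-b\|^2$, because the difference equals $\frac1{12}\|2a-3b\|^2$.

Let $t=H\lfloor r/H\rfloor$, so that $w_i^r-\bar w^t=\sum_{j=t}^{r-1}(e_i^j-\eta g_i^j)$. Then

$$
\begin{aligned}
\mathbb E\|a-b\|^2&\overset{(a)}\le L^2\sum_i\pi_i\,\mathbb E\|w_i^r-\bar w^r\|^2
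\overset{(b)}\le L^2\sum_i\pi_i\,\mathbb E\|w_i^r-\bar w^t\|^2\\
&\overset{(c)}\le2L^2\Big(\eta^2(H-1)^2G^2+\sum_i\pi_i\sum_{j=t}^{r-1}\mathbb E\|e_i^j\|^2\Big).
\end{aligned} \tag{12}
$$

Step (a) uses Jensen's inequality and smoothness. Step (b) holds because the weighted mean minimizes the weighted squared distance. Step (c) uses $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, the bound $r-t\le H-1$, and the orthogonality of rounding errors at different steps.

Now insert (12) into (11) and average over $0\le r<R$. Each $j$ occurs in (12) for at most $H-1$ values of $r$, so

$$
\frac{2\eta}3\,\mathcal G_R\le\frac\Gamma R+\frac L2\Big(\frac{\eta^2\tau}M+\sum_i\pi_i^2\sigma_i^2\Big)+2\eta L^2\Big(\eta^2(H-1)^2G^2+(H-1)\sum_i\pi_i\sigma_i^2\Big).
$$

Dividing by $2\eta/3$ gives (6). ∎

## Appendix B: Proof of Theorem 2

### B.1 Properties of the Rounding Variance

Two facts follow directly from (1).

**(P1)** We have $0\le\phi_\delta\le d\delta^2/4$, and $\phi_\delta$ vanishes on $\delta\mathbb Z^d$. Each summand is $\delta$-Lipschitz, so $\phi_\delta$ is $\sqrt d\,\delta$-Lipschitz.

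**(P2)** The function $\|x\|^2+\phi_\delta(x)$ is the sum of the piecewise linear interpolants of $x_n^2$ on $\delta\mathbb Z$. It is therefore convex, and it is affine on each closed cell of the grid.

### B.2 Key Lemma

**Lemma 1 (Rounding error).**

*(a) If device $i$ recenters, or if $\sqrt d\,\delta_i\le4\eta G$, then $\sigma_i^2\le\eta\sqrt d\,G\delta_i$.*

*(b) In the setting of Theorem 2(b), $\sum_i\pi_i^2\sigma_i^2\le3\eta\sqrt d\,G\delta+d\delta^2/(4R)$.*

*Proof.* (a) A recentering device starts every step on its own grid, so (P1) gives $\mathbb E\|e_i^r\|^2\le\sqrt d\,\delta_i\,\mathbb E\|\eta g_i^r\|\le\eta\sqrt d\,G\delta_i$. In the other case, (P1) gives $\mathbb E\|e_i^r\|^2\le d\delta_i^2/4\le\eta\sqrt d\,G\delta_i$.

(b) Write $\phi=\phi_\delta$ and $\beta=\eta\sqrt d\,G\delta$. By (P1), adding or removing one gradient step in the argument changes $\mathbb E\phi$ by at most $\beta$. The same holds for a weighted average of gradient steps.

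Since $\delta\mathbb Z\subseteq\delta_i\mathbb Z$, the point $v_i^{r+1}$ stays in a closed $\delta$-cell containing $u_i^r$. Unbiasedness and (P2) give

$$
\mathbb E\|e_i^r\|^2+\mathbb E\phi(v_i^{r+1})=\mathbb E\phi(u_i^r)\le\mathbb E\phi(w_i^r)+\beta. \tag{13}
$$

Consider a round with steps $t,\dots,t+k-1$, where $H$ divides $t$ and $k=\min(H,R-t)$. Let $m_i=\sum_{j=t}^{t+k-1}e_i^j$. Summing (13) over the round and using orthogonality yields

$$
\mathbb E\|m_i\|^2+\mathbb E\phi(v_i^{t+k})\le\mathbb E\phi(\bar w^t)+k\beta .
$$

Removing the $k$ gradient steps from $v_i^{t+k}$ leaves $\bar w^t+m_i$. Hence

$$
\mathbb E\big[\|m_i\|^2+\phi(\bar w^t+m_i)\big]\le\mathbb E\phi(\bar w^t)+2k\beta .
$$

By (P2), the bracket is a convex function of $m_i$. The same bound therefore holds for $\bar m=\sum_i\pi_im_i$. Adding the $k$ averaged gradient steps to $\bar w^t+\bar m$ gives $\bar w^{t+k}$, so

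$$
\sum_{j=t}^{t+k-1}\sum_i\pi_i^2\,\mathbb E\|e_i^j\|^2=\mathbb E\|\bar m\|^2\le\mathbb E\phi(\bar w^t)-\mathbb E\phi(\bar w^{t+k})+3k\beta .
$$

Sum over the rounds, use $0\le\phi\le d\delta^2/4$, and divide by $R$. ∎

### B.3 Main Results

For $\eta=\sqrt{M/R}$, we have $1/(\eta R)=\eta/M=1/\sqrt{MR}$. The first condition in (7) allows us to apply Theorem 1. By the second, the factor in parentheses in (6) is at most $\pi_i^2$. Thus

$$
\mathcal G_R\le\frac{3(\Gamma+HL\tau)}{2\sqrt{MR}}+\frac{3ML^2(H-1)^2G^2}R+\frac L\eta\sum_i\pi_i^2\sigma_i^2 .
$$

The third condition says exactly that the middle term is at most the first. Substituting (5) gives (8), and Lemma 1(a) supplies the stated cases of (5). Substituting Lemma 1(b) gives (9). If the third condition is dropped, we keep the middle term. ∎

## Appendix C: Proof of Proposition 1

Let $h_c$ be the Huber function, defined by $h_c(0)=0$ and $h_c'(z)=\max\{-c,\min\{z,c\}\}$. Give every device the loss $\sum_n h_{\delta/2}(w_n-\delta/2)$, with exact gradients, and take $\bar w^0=0$ and $H=1$. The assumptions hold with $L=1$, $\tau=0$ and $G=\sqrt d\,\delta/2$. All iterates stay in $[0,\delta]^d$, where the loss is quadratic.

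Fix a coordinate $n$, and let $z_r=\bar w_n^r-\delta/2$. This is the $n$-th coordinate of $\nabla F(\bar w^r)$. Every device rounds the number $\delta/2+(1-\eta)z_r$, and device 1 does so with variance $\delta^2/4-(1-\eta)^2z_r^2$. Put $p=\pi_1^2$. Discarding the variance of the other devices gives

$$
\mathbb Ez_{r+1}^2\ge(1-p)(1-\eta)^2\,\mathbb Ez_r^2+p\,\delta^2/4 .
$$

The coefficient $(1-p)(1-\eta)^2$ is nonnegative and at least $1-p-2\eta$. Since $z_0^2=\delta^2/4$, induction gives

$$
\mathbb Ez_r^2\ge\frac p{p+2\eta}\cdot\frac{\delta^2}4\qquad\text{for all } r .
$$

Summing over the coordinates and using $d\delta^2/4=\frac12\sqrt d\,LG\delta$ proves (10). ∎

*Remark.* The counterexample with $N\ge3$ identical devices does not depend on our conventions. If the devices also round the model on receipt, each coordinate still ends in $\{0,\delta\}$ with the same mean, so the process has the same law. If the scale is $s=\|w\|_\infty$, take $d=1$ and append a coordinate of value $(2^q-1)\delta$ that the loss ignores. This keeps the scale constant. The floor in (3) becomes $\sqrt2\,LG\delta/N$, which is still below $\frac12LG\delta$.

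## Appendix D: Proof of Proposition 2

Take $d=1$, $H=2$, $\pi_1=\pi_2=\frac12$ and $\bar w^0=0$. Let $F_1(w)=h_1(w)+w$ and $F_2(w)=-w$, with exact gradients. Then $F=h_1/2$, $L=1$, $G=2$ and $\Gamma=\tau=0$.

Put $\rho=1-\eta+\eta^2/2$ and $x^\star=\eta/(2-\eta)\le1$. Suppose a round starts at $x\in[0,x^\star]$. Device 1 evaluates its gradient at $x$ and at $(1-\eta)x-\eta$, both of which lie in $[-1,1]$. The two devices end at $(1-\eta)^2x-2\eta+\eta^2$ and $x+2\eta$. Their average is $\rho x+(1-\rho)x^\star$, which again lies in $[0,x^\star]$. Therefore

$$
\bar w^{2k}=(1-\rho^k)\,x^\star .
$$

In particular, $F'(\bar w^2)=\eta^2/4>0$. Moreover, $\rho\le1-\eta/2$ and $x^\star\ge\eta/2$, so $F'(\bar w^{2k})\ge\eta/8$ whenever $k\ge2/\eta$. For $\eta=\sqrt{M/R}$, this covers $R/2-o(R)$ of the first $R$ iterates. Hence $\mathcal G_R=\Omega(\eta^2)=\Omega(M/R)$. ∎
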